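# Sharp Dimension-Free Bounds for the Maximum $\beta$-skeleton Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\beta\ge1$, the *$\beta$-skeleton depth* of a point $q$ with respect to a finite set $S\subset\mathbb R^d$ is the proportion of pairs of $S$ whose influence region contains $q$. The cases $\beta=1$ and $\beta=2$ are *spherical depth* and *lens depth*. Bremner and Shahsavarifar showed that lens depth is at least spherical depth, and asked whether this bound can be improved. We study the question for deepest points, with no restriction on the dimension.

If every point has spherical depth at most $\varepsilon$, we prove that some point has lens depth $1-O(\varepsilon\log(1/\varepsilon))$. High-dimensional examples show that this is optimal as $\varepsilon\to0$, including the logarithm. The same holds for every fixed $\beta>1$. By tracking the dependence on $\beta$, we prove that every data set has a point of $\beta$-skeleton depth $\Omega(\sqrt{1-1/\beta})$, with an absolute constant. This bound is tight up to a constant factor for large data sets in every dimension $d\ge(1-1/\beta)^{-3/2}$.

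## 1 Introduction

A data depth ranks the points of $\mathbb R^d$ by how central they are in a data set, and a deepest point plays the role of the median. Halfspace depth [15] and simplicial depth [9] are the classical examples. A basic question about any depth is how deep its median is guaranteed to be. For these two examples, guarantees come from the centerpoint theorem and the first selection lemma, and both tend to zero as $d$ grows.

Spherical depth was introduced by Elmore, Hettmansperger, and Xuan [5], and lens depth by Liu and Modarres [10]. Yang and Modarres [16] placed both in the family of $\beta$-skeleton depths. These depths are attractive in high dimension because evaluating them takes only $O(dn^2)$ time for $n$ points. Bremner and Shahsavarifar [4] gave faster planar algorithms and compared the members of the family; see also [14]. They proved that lens depth is at least spherical depth, observed a ratio of at least $1.2$ in experiments, and asked what the true bounds are. Collinear data rule out any constant factor larger than $1$ (Note 1). We show that a much stronger relationship holds as soon as the spherical depth is small everywhere.

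The depth of the spherical median has been studied in the language of selection lemmas. Ashok, Rajgopal, and Govindarajan [3], and Magazinov and Soberón [12], showed that a centerpoint lies in at least a $1/(d+1)$ fraction of the diametral balls. This gives the same bound for every $\beta$. For $\beta\ge2$ there is an elementary bound of $1/3$ (Note 1). For $1<\beta<2$, we know of no earlier bound that is independent of $d$. The no-dimensional selection lemma of Adiprasito, Bárány, Mustafa, and Terpai [1], whose optimality is studied in [8], permits an error proportional to the diameter of the whole data set. An influence region only permits an error proportional to the distance between its own two points.

Let $M_\beta(S)$ be the maximum $\beta$-skeleton depth with respect to $S$, and let $\lambda=1-1/\beta$. In this paper we prove the following for every $\beta>1$, with absolute implied constants.

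- If $M_1(S)\le\varepsilon\le\sqrt\lambda/2$, then
$$1-M_\beta(S)=O\Big(\frac{\varepsilon}{\sqrt\lambda}\log\frac{\sqrt\lambda}{\varepsilon}\Big).$$
One point achieves this for all such $\beta$ simultaneously (Theorem 1).
- Every data set satisfies $M_\beta(S)=\Omega(\sqrt\lambda)$ (Theorem 2). In every dimension $d\ge\lambda^{-3/2}$, there are arbitrarily large data sets with $M_\beta(S)=O(\sqrt\lambda)$ (Theorem 3).
- For $0<\varepsilon\le\sqrt\lambda/2$, there are data sets in sufficiently high dimension with $M_1(S)\le\varepsilon$ and $1-M_\beta(S)=\Omega\big(\varepsilon\log(1/\varepsilon)+\varepsilon/\sqrt\lambda\big)$ (Theorem 4). Hence neither the logarithm nor the factor $1/\sqrt\lambda$ can be removed from the first result.

The constants in Theorems 1 and 2 are large, and we have not optimized them. These theorems are of interest in high dimension.

## 2 $\beta$-skeleton Depth

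Throughout, $1\le\beta<\infty$ and $\lambda=1-1/\beta$. Logarithms are to base $2$. A data set is a set $S=\{x_1,\dots,x_n\}\subset\mathbb R^d$ of $n\ge2$ distinct points.

**Definition 1.** The *influence region* $S_\beta(x,y)$ is the intersection of the two closed balls of radius $\frac\beta2\|x-y\|$ with centers $\frac\beta2x+(1-\frac\beta2)y$ and $\frac\beta2y+(1-\frac\beta2)x$. In particular, $S_1(x,y)$ is the ball with diameter $xy$.

**Definition 2.** For a data set $S$, and for a distribution $F$ with independent samples $X$ and $Y$, let
$$SkD_\beta(q;S)=\binom n2^{-1}\#\{i<j:q\in S_\beta(x_i,x_j)\},\qquad SkD_\beta(q;F)=P[q\in S_\beta(X,Y)].$$
Their maxima over $q\in\mathbb R^d$ are denoted by $M_\beta(S)$ and $M_\beta(F)$. All distributions to which we apply this definition have finite support.

The following criterion appears for the plane in the proof of [4, Lemma 2].

**Lemma 1.** A point $q$ belongs to $S_\beta(x,y)$ if and only if
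$$\langle x-q,y-q\rangle\le\lambda\min\{\|x-q\|^2,\|y-q\|^2\}.\tag{1}$$
In particular, $S_1(x,y)\subseteq S_\beta(x,y)$ and $M_1\le M_\beta$.

*Proof.* Translate $q$ to the origin. The first ball contains the origin exactly when $\|y+\frac\beta2(x-y)\|^2\le\frac{\beta^2}4\|x-y\|^2$. Expanding gives $\langle x,y\rangle\le\lambda\|y\|^2$. The second ball is symmetric. ∎

**Note 1.** Suppose that $S$ is collinear. Projecting $q$ onto the line of $S$ preserves (1), and on this line (1) says that $q$ lies between $x$ and $y$. So $M_\beta(S)=M_1(S)$ for every $\beta$. For arbitrary $S$, each triple has a member in the lens of the other two, namely the one opposite a longest side. Averaging over triples gives $M_\beta(S)\ge1/3$ for $\beta\ge2$.

## 3 Lower Bounds for the Maximum $\beta$-skeleton Depth

Fix a data set $S$, and put $M=M_1(S)$ and $B=Mn^2$. A data point lies in at least $n-1$ diametral balls, so $Mn\ge2$. Counting ordered pairs, with $i=j$ allowed, every point $q$ satisfies
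$$\#\{(i,j):\langle x_i-q,x_j-q\rangle\le0\}\le Mn(n-1)+1\le B.\tag{2}$$
Thus, if $M$ is small, most inner products are positive wherever we place the origin. We will show that most of them are only slightly positive for a suitable origin. By (1), that origin has large $\beta$-skeleton depth.

### 3.1 Balanced Clusters

**Definition 3.** A *balanced cluster* of size $K\ge1$, center $m$, and radius $\rho>0$ consists of index sets $I\subseteq I'\subseteq\{1,\dots,n\}$ and weights $0<\omega_i\le1$ for $i\in I'$. We require that $|I|=K$, that $|I'|\le2K$, that $\omega_i=1$ on $I$, and that the vectors $v_i=\omega_i(x_i-m)$ satisfy
$$\|v_i\|\le\rho\quad(i\in I'),\qquad\sum_{i\in I'}v_i=0.$$
For $y\in\mathbb R^d$, define
$$a(y)=\frac1K\sum_{i\in I'}\langle v_i,y-m\rangle^+=\frac1K\sum_{i\in I'}\langle v_i,y-m\rangle^-,$$
where $s^\pm=\max\{\pm s,0\}$. A point $q$ *covers $y$ at least $k$ times* if $q\in S_1(x_i,y)$ for at least $k$ indices $i\in I'$.

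By (2), a fixed point can cover at most $B/k$ data points at least $k$ times each.

**Lemma 2.** Consider a balanced cluster with $m=0$ and $\rho=1$. Let $0<t\le1$, and let $e$ be a unit vector. If $a(y)\le t^2$ and $\langle e,y\rangle\ge4t$, then $q=2te$ covers $y$ at least $tK/2$ times.

*Proof.* Put $g=\langle q,y-q\rangle$, so that $g\ge4t^2$. The indices with $q\in S_1(x_i,y)$ form the set
$$Q=\{i\in I':\langle x_i,y-q\rangle\le g\}.$$
Suppose that $|Q|<tK/2$. For $i\in I'\setminus Q$, the number $\langle v_i,y-q\rangle$ is positive. It exceeds $g$ for the more than $K/2$ indices of $I\setminus Q$. Hence
$$\sum_{i\in I'\setminus Q}\langle v_i,y-q\rangle>2Kt^2.$$
On the other hand,
$$\sum_{i\in Q}\langle v_i,y-q\rangle\ge-Ka(y)-2t|Q|\ge-2Kt^2.$$
Adding these inequalities contradicts $\sum v_i=0$. ∎

The next lemma is the main step. It uses a random sum with Cauchy-like coefficients, whose tail probability is proportional to the $\ell_1$-norm of the terms however unevenly that norm is distributed. This property is familiar from stable sketches [7]. We truncate the coefficients to keep the random point close to the center.

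**Lemma 3.** Let $C=27000$. For every balanced cluster, every $0<t\le1$, and every unit vector $e$,
$$\#\{j:a(x_j)\ge t^2\rho^2\}\le\frac{CB}{tK},\tag{3}$$
$$\#\{j:|\langle e,x_j-m\rangle|\ge4t\rho\}\le\frac{CB}{tK}.\tag{4}$$

*Proof.* After translating and scaling, we may assume that $m=0$ and $\rho=1$. Let $h\le1$ be the maximum, over unit vectors $u$, of the $\lceil K/2\rceil$-th largest of the numbers $\langle u,x_i\rangle$, $i\in I$. Then
$$\text{for every }q,\text{ more than }K/2\text{ indices }i\in I\text{ satisfy }\langle q,x_i\rangle\ge-h\|q\|.\tag{5}$$

Consider a data point $y$ with $a=a(y)\ge t^2$, and write $b_i=\langle v_i,y\rangle$. By the definition of $a$, fewer than $K/4$ indices have $b_i>4a$. For $i\in I$, the condition $q\in S_1(x_i,y)$ reads
$$b_i\le\langle q,x_i\rangle+\langle q,y\rangle-\|q\|^2.\tag{6}$$
We count such points $y$ in three cases.

**Case 1: $h\ge8\sqrt a$.** Fix a unit vector $u$ that attains $h$; it does not depend on $y$. If $\langle u,y\rangle\le-h/2$, apply Lemma 2 with direction $-u$ and parameter $h/8$. It shows that $-hu/4$ covers $y$ at least $hK/16\ge tK/2$ times.

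Otherwise, take $q=hu/4$. At least $K/4$ indices $i\in I$ satisfy both $\langle u,x_i\rangle\ge h$ and $b_i\le4a\le h^2/16$. For these indices, the right side of (6) is at least
$$\frac{h^2}4-\frac{h^2}8-\frac{h^2}{16}=\frac{h^2}{16}.$$
So $hu/4$ covers $y$ at least $K/4$ times. This case therefore contains at most $2B/(tK)+4B/K\le6B/(tK)$ points.

**Case 2: more than $tK/52$ of the $b_i$ are negative.** The origin covers $y$ at least $tK/52$ times. This case contains at most $52B/(tK)$ points.

**Case 3: neither of the above holds.** Call $q$ *good* for $y$ if $\|q\|\le t$ and $\langle q,y\rangle\ge13a$. A good point satisfies $h\|q\|\le8a$ and $\|q\|^2\le a$. By (5), at least $K/4$ indices $i\in I$ then have both $\langle q,x_i\rangle\ge-8a$ and $b_i\le4a$. These indices satisfy (6), so a good point covers $y$ at least $K/4$ times.

We now define a random point whose distribution does not depend on $y$. Put $\sigma=t/(32K)$ and
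$$q=\sum_{i\in I'}\xi_iv_i,\qquad\xi_i=\pm\min\{\sigma/V_i,\ t/2\}.$$
Here the signs are uniform, the $V_i$ are uniform on $(0,1]$, and all choices are independent. We have
$$P[|\xi_i|\ge s]=\frac\sigma s\quad(\sigma\le s\le t/2),\qquad E\xi_i^2\le\int_0^{t/2}2s\cdot\frac\sigma s\,ds=\sigma t.$$

Let $N=\{l\in I':b_l\le-26a/t\}$. The negative $b_i$ outside $N$ have total absolute value at most $(tK/52)(26a/t)=Ka/2$. Consequently,
$$Ka/2\le\sum_{l\in N}|b_l|\le Ka.$$
For $l\in N$, put $s_l=13a/|b_l|$, and note that $\sigma\le13/K\le s_l\le t/2$. The event $E_l=\{|\xi_l|\ge s_l\}$ thus has probability $\sigma|b_l|/(13a)$, and
$$\frac t{832}\le\sum_{l\in N}P[E_l]\le\frac t{416}.$$

Write $q_l=q-\xi_lv_l$. Let $G_l$ be the event that the following three conditions hold:

1. $\xi_l\le-s_l$.
2. $\|q_l\|\le t/2$, and no $E_{l'}$ with $l'\in N\setminus\{l\}$ occurs.
3. $\langle q_l,y\rangle\ge0$.

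The events $G_l$ are disjoint, and each of them makes $q$ good for $y$.

Since $E\|q_l\|^2\le2K\sigma t=t^2/16$, the second condition has probability at least $1-1/4-1/416>1/2$. It is unchanged when all signs are reversed, so the second and third conditions together have probability at least $1/4$. They are independent of the first condition, which has probability $P[E_l]/2$. Hence
$$P[q\text{ is good for }y]\ge\frac18\sum_{l\in N}P[E_l]\ge\frac t{6656}.$$
The expected number of times that $q$ covers $y$ is therefore at least $tK/26624$. Taking expectations in (2), this case contains at most $26624B/(tK)$ points.

The three cases prove (3), even with $26682$ in place of $C$. By Lemma 2 applied to $e$ and $-e$, at most $4B/(tK)$ points with $a(x_j)<t^2$ satisfy $|\langle e,x_j\rangle|\ge4t$. This proves (4). ∎

**Lemma 4.** Put $D=3CMn$. Suppose that two balanced clusters have sizes $K,K'\ge D$, centers $m,m'$, and radii $\rho,\rho'$. Then
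$$\|m-m'\|\le4D\Big(\frac\rho K+\frac{\rho'}{K'}\Big).$$

*Proof.* Assume that $m\ne m'$, and let $e$ be the unit vector in the direction of $m-m'$. Apply (4) to the first cluster with $t=D/K$, and to the second with $t=D/K'$. Each application excludes at most $n/3$ points. Hence some $x_j$ satisfies both $|\langle e,x_j-m\rangle|<4D\rho/K$ and $|\langle e,x_j-m'\rangle|<4D\rho'/K'$. The triangle inequality completes the proof. ∎

### 3.2 Relationship Between Spherical Depth and $\beta$-skeleton Depth

Our deep point is the centroid of a tightly packed subset of $S$. This choice, and the weights used below, are in the spirit of the robust estimators of Rousseeuw [13] and Huber [6].

**Theorem 1.** There is an absolute constant $C_0$ with the following property. For every data set $S$ in any dimension, there is a point $c$ such that
$$SkD_\beta(c;S)\ge1-4\delta\log\frac8\delta,\qquad\text{where }\delta=\frac{C_0M_1(S)}{\sqrt{1-1/\beta}},$$
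for every $\beta>1$ with $\delta\le1$.

*Proof.* Take $C_0=87C$ and $t=\sqrt\lambda/29$, so that $\delta=3CM/t=D/(tn)$. If $D>n$, then no $\beta$ has $\delta\le1$. We therefore assume that $D\le n$. Recall also that $D\ge6C$.

**Choosing the point.** Among all subsets of $S$ with at least $D$ points, choose one that minimizes the radius of its smallest enclosing ball divided by its cardinality. Let $\kappa>0$ be this minimum, and let $c$ be the centroid of the chosen subset. The point $c$ does not depend on $\beta$. With all weights equal to $1$, this subset is a balanced cluster with center $c$ and with ratio of radius to size equal to $2\kappa$.

Relabel the points so that the distances $r_i=\|x_i-c\|$ are nondecreasing. By the definition of $\kappa$,
$$r_K\ge\kappa K\qquad(D\le K\le n).\tag{7}$$
A pair $i<j$ is *missed* if $c\notin S_\beta(x_i,x_j)$. By (1), this means that $\langle x_i-c,x_j-c\rangle>\lambda r_i^2$.

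**Forming one cluster.** Fix an integer $K$ with $\delta n\le K<n$. Let $I=\{1,\dots,K\}$ and $I'=\{1,\dots,\min(2K,n)\}$. Put $\omega_i=1$ on $I$ and $\omega_i=r_K/r_i$ on $I'\setminus I$, and let
$$m=\frac{\sum_{i\in I'}\omega_ix_i}{\sum_{i\in I'}\omega_i}.$$
Since $\omega_ir_i\le r_K$ and $\sum\omega_i\ge K$, we have $\|m-c\|\le2r_K$. This gives a balanced cluster of radius $\rho=3r_K$. As $K\ge D/t$, Lemma 4 and (7) yield the stronger estimate
$$\|m-c\|\le4D\Big(\frac{3r_K}K+2\kappa\Big)\le\frac{20Dr_K}K\le20tr_K.\tag{8}$$

**Counting its missed pairs.** Consider the pairs $i<j$ with $i\in I'\setminus I$. First discard those with $\langle v_i,x_j-m\rangle>t^2\rho^2$. By (3), their number is at most
$$K\sum_j\min\Big\{1,\frac{a(x_j)}{t^2\rho^2}\Big\}=K\int_0^1\#\{j:a(x_j)\ge st^2\rho^2\}\,ds\le\int_0^1\frac{CB}{t\sqrt s}\,ds=\frac{2CB}t.$$
Next let $c'=2m-c$, and discard the at most $B$ pairs with $c'\in S_1(x_i,x_j)$. Expanding both sides shows that
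$$\langle x_i-c,x_j-c\rangle+\langle x_i-c',x_j-c'\rangle=2\langle x_i-m,x_j-m\rangle+2\|m-c\|^2.$$
For a remaining pair, the second term on the left is positive, and $\langle x_i-m,x_j-m\rangle\le t^2\rho^2/\omega_i=9t^2r_Kr_i$. Together with (8), this gives
$$\langle x_i-c,x_j-c\rangle\le18t^2r_Kr_i+800t^2r_K^2\le818t^2r_i^2\le\lambda r_i^2.$$
So no remaining pair is missed. At most $2CB/t+B\le3CB/t=\delta n^2$ pairs with $K<i\le2K$ are missed.

**Summing over the clusters.** Let $K_0=\lceil\delta n\rceil\le2\delta n$. At most $2\delta n^2$ pairs have $i\le K_0$. The other pairs are handled by the values $K=K_0,2K_0,4K_0,\dots$ below $n$, of which there are at most $1+\log(1/\delta)$. In total, at most $\delta n^2\log(8/\delta)$ pairs are missed. Since $\binom n2\ge n^2/4$, the theorem follows. ∎

**Theorem 2.** For every $\beta>1$ and every data set $S$ in any dimension,
$$M_\beta(S)\ge\frac{\sqrt{1-1/\beta}}{100\,C_0}.$$

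*Proof.* The function $\delta\log(8/\delta)$ is increasing on $(0,1]$. If $\delta\le1/100$, Theorem 1 therefore gives $M_\beta(S)\ge1-0.04\log800>1/2$. Otherwise, $M_\beta(S)\ge M_1(S)>\sqrt\lambda/(100C_0)$. ∎

## 4 Data Sets Showing That the Bounds Are Tight

We construct distributions, bound their depth by a second moment estimate, and convert them into data sets.

**Lemma 5.** Let $F$ be a finitely supported distribution on $\mathbb R^d$, let $\beta\ge1$, and let $\eta>0$. For every sufficiently large $n$, there is an $n$-point set $S\subset\mathbb R^d$ in general position with $M_1(S)\le M_1(F)+\eta$ and $M_\beta(S)\le M_\beta(F)+\eta$.

*Proof.* Round the masses of $F$ to multiples of $1/n$. The resulting list of $n$ points, with repetitions, has depth within $O(1/n)$ of the depth of $F$, uniformly in $q$.

A sufficiently small perturbation of this list increases neither maximum. Indeed, suppose that the regions of a fixed family of index pairs have a common point along a sequence of perturbations tending to zero. These common points are bounded, and any limit point satisfies (1) for the original pairs. There are only finitely many families, so the claim follows. Choose such a perturbation in general position. ∎

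**Definition 4.** A random vector $X$ is *$s$-flat* if $E\langle X,e\rangle^2\le s$ for every unit vector $e$.

**Lemma 6.** Let $X$ and $Y$ be $s$-flat, and let $\beta\ge1$ and $\tau>0$. Suppose that $\langle X,Y\rangle-\lambda\|X\|^2\ge\tau$ with probability at least $1-p$. Then, for every $q$,
$$P[q\in S_\beta(X,Y)]\le p+\frac{4s\|q\|^2}{(\tau+\|q\|^2/\beta)^2}\le p+\frac{\beta s}\tau.$$

*Proof.* If $q\in S_\beta(X,Y)$, then $\langle X-q,Y-q\rangle\le\lambda\|X-q\|^2$. This is equivalent to
$$\langle q,(1-2\lambda)X+Y\rangle\ge\langle X,Y\rangle-\lambda\|X\|^2+\|q\|^2/\beta.$$
Since $|1-2\lambda|\le1$, the left side has second moment at most $4s\|q\|^2$. Markov's inequality gives the first bound. The second follows from $(\tau+\|q\|^2/\beta)^2\ge4\tau\|q\|^2/\beta$. ∎

### 4.1 Tightness of the Square Root

The graph in the next proof is an affine version of the polarity graphs used in [2]. Obtaining vectors from a shifted adjacency matrix is a standard device; see [11].

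**Lemma 7.** For every prime $k$, there is a finitely supported random vector $Z_k$ in $\mathbb R^{k^3}$ that has mean zero, is $(2/k^3)$-flat, and satisfies $\|Z_k\|^2\le2$. Moreover, two independent copies have inner product at least $1/(2k^2)$ with probability at least $1-1/k$.

*Proof.* Define a symmetric $0/1$ matrix $A$, indexed by $\mathbb F_k^3$, by
$$A_{uv}=1\iff u_3+v_3=u_1v_1+u_2v_2.$$
Each row has $k^2$ ones. Two distinct rows $u,u'$ have $k$ common ones if $(u_1,u_2)\ne(u_1',u_2')$, and none otherwise. Thus
$$A^2=k^2\,\mathrm{Id}+k\mathbf 1\mathbf 1^{\mathsf T}-k\Pi,$$
where $\Pi$ is block diagonal with all-ones blocks. Since $\Pi$ is positive semidefinite, the eigenvalues of $A$ on $\mathbf 1^\perp$ lie in $[-k,k]$. The matrix
$$G=\mathrm{Id}-\frac Ak+\frac{k-1}{k^3}\mathbf 1\mathbf 1^{\mathsf T}$$
satisfies $G\mathbf 1=0$, and therefore has all its eigenvalues in $[0,2]$.

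It follows that $G$ is the Gram matrix of vectors $z_u\in\mathbb R^{k^3}$ with $\sum_uz_u=0$, $\|z_u\|^2\le2$, and $\sum_u\langle z_u,e\rangle^2\le2$ for every unit vector $e$. If $A_{uv}=0$, then $\langle z_u,z_v\rangle\ge(k-1)/k^3\ge1/(2k^2)$. Let $Z_k=z_u$ for a uniformly random $u$. ∎

**Theorem 3.** Let $\beta>1$ and $d\ge\lambda^{-3/2}$. For every sufficiently large $n$, there is an $n$-point set $S\subset\mathbb R^d$ in general position with
$$M_\beta(S)\le57\sqrt{1-1/\beta}.$$

*Proof.* The bound is trivial if $\lambda>1/32$. Otherwise, Bertrand's postulate gives a prime $k$ with
$$\tfrac12(8\lambda)^{-1/2}<k\le(8\lambda)^{-1/2}.$$
Since $k^3\le d$, we may regard the distribution $F$ of $Z_k$ as a distribution on $\mathbb R^d$. We have $\lambda\|Z_k\|^2\le1/(4k^2)$ and $\beta\le32/31$. Lemma 6, with $p=1/k$, $s=2/k^3$, and $\tau=1/(4k^2)$, gives
$$M_\beta(F)\le\frac{1+8\beta}k<\frac{10}k<57\sqrt\lambda.$$
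Now apply Lemma 5. ∎

### 4.2 Tightness of the Relationship

The remaining examples consist of two groups of points. Pairs within a group contribute almost nothing to the spherical depth. A pair from different groups contributes appreciably only when $\|q\|$ is in a prescribed range.

**Lemma 8.** Let $R$ and $T$ be positive random variables with finitely many values, and let $0<p,\eta<1$. In some dimension, there are finitely supported random vectors $X$ and $Y$, with $(R,X)$ independent of $(T,Y)$, such that:

1. The distributions of $X$ and of $Y$ each have maximum spherical depth at most $\eta$.
2. For every $\beta\ge1$, every $q$, and all values $r$ of $R$ and $b$ of $T$ with $b\ge4\lambda r$,
$$P[q\in S_\beta(X,Y)\mid R=r,T=b]\le p+\frac{16\beta^2}p\min\Big\{\frac{\|q\|}r,\frac b{\|q\|}\Big\}^2.\tag{9}$$
The minimum is taken to be $0$ when $q=0$.

*Proof.* Let $r_0,r_1$ be the least and greatest values of $R$, and let $b_0,b_1$ be those of $T$. We make the following choices in order.

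- Choose a prime $k$ with $5/k\le\eta$ and $r_0^2/k^3\le b_0^2/p$.
- Choose an integer $N$ with $r_1^2/N\le r_0^2/k^3$. Let $U$ be a uniformly random standard basis vector of $\mathbb R^N$. It is $(1/N)$-flat.
- Let $W\in\mathbb R^N$ have independent coordinates, each equal to $1$ with probability $1-p$ and to $1-1/p$ otherwise. It has mean zero and is $(1/p)$-flat.
- Choose $H\ge2b_1^2/(p\eta)$ so large that $\|TW\|^2\le H$ always holds.
- Choose a prime $\ell$ with $1/\ell\le\eta/2$ and $8H/\ell\le b_0^2/p$.

With $R,T,U,W,Z_k,Z_\ell$ independent, define
$$X=\big(RU,\ r_0Z_k/\sqrt2,\ 0\big),\qquad Y=\big(TW,\ 0,\ 2\ell\sqrt H\,Z_\ell\big).$$
The vectors $Z_k$ and $Z_\ell$ have mean zero, so the second moments contain no cross terms between blocks. Given $R=r$, the vector $X$ is therefore $(r_0^2/k^3)$-flat. Given $T=b$, the vector $Y$ is $(b^2/p)$-flat.

Two independent copies of $X$ have inner product at least $r_0^2/(4k^2)$, except with probability at most $1/k$. Lemma 6 bounds their spherical depth by $5/k\le\eta$. Two independent copies of $Y$ have inner product at least $-H+2H=H$, except with probability at most $1/\ell$. Lemma 6 bounds their spherical depth by $1/\ell+b_1^2/(pH)\le\eta$. This proves the first assertion.

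Finally, condition on $R=r$ and $T=b\ge4\lambda r$. We have $\|X\|^2\le2r^2$, and $\langle X,Y\rangle=rb$ with probability $1-p$. Lemma 6 applies with $s=b^2/p$ and $\tau=rb/2$. Bounding its denominator below by either $(rb/2)^2$ or $\|q\|^4/\beta^2$ gives (9). ∎

**Theorem 4.** Let $\beta>1$ and $0<\varepsilon\le\sqrt\lambda/2$. In some dimension depending on $\beta$ and $\varepsilon$, there are arbitrarily large data sets $S$ in general position with
$$M_1(S)\le\varepsilon\qquad\text{and}\qquad M_\beta(S)\le1-\frac\varepsilon{5000}\Big(\log\frac1\varepsilon+\frac1{\sqrt\lambda}\Big).$$

*Proof.* We give one distribution for each term.

**The logarithmic term.** Put $L=\lceil\log(4/\varepsilon)\rceil$, so that $\varepsilon/8<2^{-L}\le\varepsilon/4$. Let $J$ and $J'$ be independent, with
$$P[J=j]=\frac{2^{j-1}}{2^L-1},\qquad P[J'=j]=\frac{2^{L-j}}{2^L-1}\qquad(1\le j\le L).$$
Take $p=2^{-L-1}$ and $\eta=2^{-L}$, and choose $\Lambda>1$ with $256\beta^2/(p\Lambda^2)\le p$. Apply Lemma 8 with $R=\Lambda^{2J}$ and $T=4\Lambda^{2J'}$. Let $F$ be the equal mixture of the distributions of $X$ and $Y$.

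Fix $q$. If $q\ne0$, write $\|q\|=\Lambda^{2z}$ and put $i=\lceil z-\frac12\rceil$. If $q=0$, put $i=0$. Outside the event $J\le i\le J'$, the minimum in (9) is at most $4/\Lambda$. The right side of (9) is then at most $2^{-L}$, both for the parameter $\beta$ and for the parameter $1$. The event is empty unless $1\le i\le L$, and in that case
$$P[J\le i\le J']=\frac{2^i-1}{2^L-1}\cdot\frac{2^{L-i+1}-1}{2^L-1}\le2^{1-L}.$$
For the parameter $1$, inequality (9) applies to all values of $R$ and $T$. Hence
$$SkD_1(q;F)\le\tfrac12\cdot2^{-L}+\tfrac12\big(2^{1-L}+2^{-L}\big)=2^{1-L}\le\varepsilon/2.$$

For the parameter $\beta$, inequality (9) applies whenever $J=J'$, because then $T=4R$. There are at least $L-1$ values $j\ne i$, and each event $J=J'=j$ has probability at least $2^{-L-1}$. Given any of these events, $q\notin S_\beta(X,Y)$ with probability at least $1/2$. Two samples of $F$ come from different groups with probability $1/2$. Therefore
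$$1-SkD_\beta(q;F)\ge(L-1)2^{-L-3}\ge\frac\varepsilon{64}\log\frac1\varepsilon.\tag{10}$$

**The square-root term.** Suppose that $\lambda\le2^{-12}$. Apply Lemma 8 with $R=1$, $T=4\lambda$, $p=16\sqrt\lambda$, and $\eta=\varepsilon/4$. The squared minimum in (9) is at most $b/r=4\lambda$, and $\beta\le2$. So every $q$ satisfies
$$P[q\in S_1(X,Y)]\le P[q\in S_\beta(X,Y)]\le32\sqrt\lambda\le\tfrac12.$$
Let $F$ be the mixture that gives $X$ the weight $\theta=\varepsilon/(256\sqrt\lambda)\le1/2$. For every $q$,
$$SkD_1(q;F)\le\frac\varepsilon4+64\theta\sqrt\lambda=\frac\varepsilon2,\qquad1-SkD_\beta(q;F)\ge\theta(1-\theta)\ge\frac\varepsilon{512\sqrt\lambda}.\tag{11}$$

**Combining the examples.** If $\lambda\le2^{-12}$, use whichever of (10) and (11) is stronger. Otherwise, $1/\sqrt\lambda<64\le64\log(1/\varepsilon)$, and we use (10). In both cases $M_1(F)\le\varepsilon/2$ and
$$1-M_\beta(F)\ge\frac\varepsilon{4160}\Big(\log\frac1\varepsilon+\frac1{\sqrt\lambda}\Big).$$
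Lemma 5 completes the proof. ∎

## 5 Conclusions

The depth that a $\beta$-skeleton median is guaranteed to have, over all data sets and all dimensions, is $\Theta(\sqrt{1-1/\beta})$. For each fixed $\beta>1$, Theorems 1 and 4 also give
$$\sup\{1-M_\beta(S):M_1(S)\le\varepsilon\}=\Theta\big(\varepsilon\log(1/\varepsilon)\big)\qquad(\varepsilon\to0),$$
where the supremum is again over all dimensions and the upper constant depends on $\beta$. For $\beta=2$, this determines how far the comparison of lens depth and spherical depth in [4] can be strengthened for deepest points when the spherical depth is small.

When $\beta$ tends to $1$ while $\varepsilon$ tends to $0$, our bounds on this supremum can still differ by a factor of order $\log(\sqrt\lambda/\varepsilon)$. We leave open this gap, as well as the best constant in Theorem 2.
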